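# LoRA vs. Full Fine-Tuning: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) is expected to generalize better than full fine-tuning (FFT) when the task shift has low rank. We determine when this is true in linear regression with $n$ samples, $d_x$ features, $d_y$ outputs, isotropic Gaussian noise, and a shift of rank $k$. For adapter ranks $r\ge k$ that are small compared with the three dimensions, there is a sharp threshold at

$$k\,d_x=n\big(d_y+\sqrt{n\,d_y}\big).$$

Below it, minimum-norm LoRA has smaller excess risk than FFT for every Gaussian feature covariance, every shift of rank $k$, and every noise level. Above it, there are tasks on which *every* minimizer of the LoRA training loss is worse than FFT. The worst-case ratio of the two risks is asymptotically $1+\sqrt{n/d_y}$. We also give a risk formula for arbitrary features and extend the positive result, up to constants, to shifts of full rank. Finally, we show that a rank-one shift that FFT learns accurately can require an adapter of nearly full rank.

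## 1 Introduction

A pre-trained model is usually adapted to a new task in one of two ways. *Full fine-tuning (FFT)* retrains every weight, while *Low-Rank Adaptation (LoRA)* [14] trains an additive update of small rank. LoRA was designed to save memory, but the choice also affects test error, and experiments have found each method ahead of the other [7, 18].

Zindari, Mulayoff and Stich [25] proposed to study this comparison in multi-output linear regression. They bounded the excess risk of LoRA from above and argued that, for an effectively low-rank task shift, LoRA keeps the bias of FFT and removes most of its variance. Their bounds do not settle the comparison. In the underdetermined regime, the bound contains a constant multiple of the FFT bias, and its variance term is evaluated only for isotropic features. This leaves open whether LoRA wins even when the shift is exactly low-rank, the adapter can represent it, and the noise is isotropic.

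In this work, we answer that question. When $n<d_x$, LoRA selects its output subspace by principal component analysis (PCA) of the residual labels. PCA misses a direction of the shift whose energy is below $\sigma^2\sqrt{d_y/n}$, where $\sigma^2$ is the noise variance. FFT can still learn part of such a direction, and we show that it gains at most $\sigma^2/(1+\sqrt{n/d_y})$ per direction in this way. In return, FFT pays at least $\sigma^2nd_y/d_x$ for interpolating the noise. A single task attains both extremes to leading order, and equating the total gain with the cost gives the threshold.

Sec. 2 introduces the estimators. Sec. 3 states the risk formula, the threshold, the worst-case ratio, and a bound for general shifts. Sec. 4 describes the tasks on which LoRA fails. All proofs are in the appendix.

## 2 Problem setting and preliminaries

We use the model of [25]. The data are $n$ i.i.d. pairs with

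$$y_i=(A_0+\Delta^\star)x_i+\varepsilon_i,\qquad x_i\in\mathbb R^{d_x},\quad y_i\in\mathbb R^{d_y},$$

where $A_0$ is the known pre-trained model and $\Delta^\star$ is the unknown task shift. The features have a density and an invertible second moment matrix $\Sigma=\mathbb E[xx^\top]$. The noise is independent of the features and, unless stated otherwise, $\varepsilon_i\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$. The matrices $X$ and $Y$ hold the samples in their columns. We write

$$N=\min\{n,d_x\},\qquad p=\min\{N,d_y\},\qquad \tau=\sqrt{Nd_y},\qquad g=\frac{\tau^2}{d_y+\tau}.$$

### 2.1 Full fine-tuning

FFT returns the least-squares solution nearest to $A_0$. Its update is

$$\widehat\Delta_{\rm FFT}=(Y-A_0X)X^\dagger .$$

### 2.2 LoRA fine-tuning

A *LoRA minimizer* of rank $r<p$ is any measurable choice of solution to

$$\min_{\operatorname{rank}(\Delta)\le r}\|(A_0+\Delta)X-Y\|_F^2 .$$

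The minimizer of smallest norm is the reduced-rank regression estimator [15, 25]

$$\widehat\Delta_{\rm LoRA}=P\,\widehat\Delta_{\rm FFT},$$

where $P$ projects onto the top $r$ left singular vectors of $\widehat\Delta_{\rm FFT}X$.

If $n\le d_x$, then $\widehat\Delta_{\rm FFT}X=Y-A_0X$, so $P$ is a PCA projector of the residual labels. By the Eckart–Young theorem, every minimizer then satisfies $\Delta X=P(Y-A_0X)$ almost surely. This matrix has rank $r$, so **every LoRA minimizer has the range of $P$ as its column space**.

### 2.3 Expected excess risk

The expected excess risk of an update is

$$\mathcal E(\widehat\Delta)=\mathbb E\big\|(\widehat\Delta-\Delta^\star)\Sigma^{1/2}\big\|_F^2\in[0,\infty].$$

We write $\mathcal E_{\rm FFT}$ and $\mathcal E_{\rm LoRA}$ for the two minimum-norm estimators. The same quantities conditioned on $X$ are $\mathcal E_{\rm FFT}(X)$ and $\mathcal E_{\rm LoRA}(X)$.

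## 3 Excess risk analysis

### 3.1 Risk formulas for arbitrary features

Let $\operatorname{rank}(\Delta^\star)=k\le N$. Almost surely, $X$ has rank $N$ and $\Delta^\star X$ has rank $k$. Write the singular value decomposition $\Delta^\star X=\sum_{j\le k}\theta_ju_jw_j^\top$, and extend the $w_j$ to an orthonormal basis $w_1,\dots,w_N$ of the row space of $X$. Put $b_j=\Sigma^{1/2}\Delta^{\star\top}u_j$ for $j\le k$, and $b_j=0$, $\theta_j=0$ for $j>k$. Define

$$a_j=\Sigma^{1/2}(X^\dagger)^\top w_j,\qquad S_j=\|b_j\|^2,\qquad F_j=\|\theta_ja_j-b_j\|^2+\sigma^2d_y\|a_j\|^2 .$$

Here $S_j$ is the error of the pre-trained model in direction $j$, and $F_j$ is the error of FFT in that direction. The standard bias–variance decomposition takes the following form (see App. IV).

**Proposition 1 (FFT excess risk).** *We have $\mathcal E_{\rm FFT}(X)=\sum_{j\le N}F_j$, and $F_j\ge S_j\,\sigma^2d_y/(\theta_j^2+\sigma^2d_y)$.*

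To describe LoRA, consider the measures

$$\nu_t(dx)=\frac{\sqrt{4-x^2}}{2\pi(1+t^2-tx)}\,dx,\qquad x\in[-2,2].$$

With $\gamma=\sqrt{p/\max\{N,d_y\}}$, the measure $\nu_{-\gamma}$ is the Marchenko–Pastur law, rescaled to $[-2,2]$. Define $x_r\in[-2,2]$ by $\nu_{-\gamma}([x_r,2])=r/p$, and set $h_r(t)=\nu_t([-2,x_r])$. Lemma 2 shows that

$$h_r(t)\le h_0(t)=\min\{1,t^{-2}\},\qquad \sup_{t\ge0}\Big|\frac{h_r(t)}{h_0(t)}-1\Big|\to0\quad\text{as } r/p\to0. \tag{1}$$

**Theorem 1 (LoRA excess risk).** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds. Let $1\le k\le\delta p$, $k\le r<p$, and $t_j=\theta_j^2/(\sigma^2\tau)$. Then*

$$\Big|\mathcal E_{\rm LoRA}(X)-\sum_{j\le N}\Big[\big(1-h_r(t_j)\big)F_j+h_r(t_j)S_j\Big]\Big|\le\epsilon\sum_{j\le N}\big[F_j+h_0(t_j)S_j\big].$$

LoRA behaves as if, in direction $j$, it kept the pre-trained model with probability $h_r(t_j)$ and ran FFT otherwise. A small adapter discards the pure noise directions, which is the variance reduction identified in [25]. It also discards every signal direction with $t_j\le1$, however well FFT estimates that direction. Here and below, $\delta$ depends only on $\epsilon$, so there is no restriction on $\Sigma$, the signal strengths, or the aspect ratios. The results of this section on LoRA are proved in App. V.

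### 3.2 The threshold

Our main result identifies the critical number of features,

$$d_c=\frac{n\big(d_y+\sqrt{nd_y}\big)}{k}.$$

**Theorem 2 (Sharp threshold).** *For every $\epsilon\in(0,1)$ there is $\delta>0$ such that the following holds whenever $1\le k\le r\le\delta p$ and $x_i\sim\mathcal N(0,\Sigma)$.*

*(a) If $d_x\le(1-\epsilon)d_c$, then for every $\Sigma$ and every $\Delta^\star$ of rank $k$,*

$$\mathcal E_{\rm LoRA}\le\mathcal E_{\rm FFT}-\frac\epsilon2\,\frac{\sigma^2d_yN^2}{n\,d_x}.$$

*(b) If $d_x\ge(1+\epsilon)d_c$, then there are $\Sigma$ and $\Delta^\star$ of rank $k$ such that every LoRA minimizer $\widehat\Delta$ satisfies*

$$\mathcal E(\widehat\Delta)\ge\mathcal E_{\rm FFT}+\frac\epsilon4\,\frac{\sigma^2k}{1+\sqrt{n/d_y}} .$$

Part (a) covers the overdetermined regime and all square layers, and it requires neither strong noise nor well-conditioned features. Part (b) holds regardless of the implicit bias of the optimizer, as long as the training loss is minimized. When $n\ll d_y$, the threshold compares the number $kd_x$ of input-side parameters of a rank-$k$ adapter with the number $nd_y$ of scalar labels. When $n\gg d_y$, it lies at $kd_x\approx n^{3/2}d_y^{1/2}$.

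The proof also gives the worst-case gap. As $r/p\to0$ and $n/d_x\to0$,

$$\sup_{\Sigma,\ \operatorname{rank}(\Delta^\star)=k}\frac{\mathcal E_{\rm LoRA}-\mathcal E_{\rm FFT}}{\sigma^2}=(1+o(1))\frac{k}{1+\sqrt{n/d_y}}-(1+o(1))\frac{nd_y}{d_x}. \tag{2}$$

Gaussianity enters part (a) only through the $k$ features that the shift uses. Let $V$ hold the right singular vectors of $\Delta^\star\Sigma^{1/2}$, and let $\Phi=V^\top\Sigma^{-1/2}X\in\mathbb R^{k\times n}$.

**Proposition 2 (General features).** *For every $\epsilon>0$ there is $\delta>0$ such that, if $1\le k\le r\le\delta p$, then*

$$\mathcal E_{\rm LoRA}\le\mathcal E_{\rm FFT}+(1+\epsilon)\,\sigma^2g\;\mathbb E\operatorname{Tr}\big((\Phi\Phi^\top)^{-1}\big)-(1-\epsilon)\frac{\sigma^2d_yN^2}{n\,d_x}.$$

For Gaussian features the expected trace is $k/(n-k-1)$. Part (a) extends to any distribution for which it is $(1+o(1))k/n$. See [20] for sufficient small-ball and moment conditions.

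### 3.3 Beyond the threshold

We next determine how much LoRA can lose.

**Theorem 3 (Worst-case ratio).** *For every $\epsilon>0$ there is $\delta>0$ such that the following holds whenever $1\le k\le\delta p$ and $k\le r<p$.*

*(a) For every feature distribution and every $\Delta^\star$ of rank $k$, almost surely*

$$\mathcal E_{\rm LoRA}(X)\le(1+\epsilon)\Big(1+\sqrt{N/d_y}\Big)\,\mathcal E_{\rm FFT}(X).$$

*(b) If $r\le\delta p$ and $d_x\ge n(n+\sqrt{nd_y})/(\delta k)$, then there are Gaussian features and a shift of rank $k$ such that every LoRA minimizer satisfies*

$$\mathcal E(\widehat\Delta)\ge(1-\epsilon)\Big(1+\sqrt{n/d_y}\Big)\,\mathcal E_{\rm FFT}.$$

Thus an adapter of sufficient rank is never much worse than FFT when $n\ll d_y$. It can be worse by an unbounded factor when $n\gg d_y$.

### 3.4 Shifts of full rank

Up to constants, the positive half of Thm. 2 holds with no rank assumption. Let $s_1\ge s_2\ge\cdots$ be the squared singular values of $\Delta^\star\Sigma^{1/2}$.

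**Theorem 4 (General shifts).** *There are absolute constants $c,C>0$ such that, for $x_i\sim\mathcal N(0,\Sigma)$, every $\Delta^\star$, and $1\le r\le cp$,*

$$\mathcal E_{\rm LoRA}\le\mathcal E_{\rm FFT}+C\Big(r\,s_{r+1}+\sum_{i>r}s_i+\frac{\sigma^2rg}{n}\Big)-c\,\frac{\sigma^2d_yN^2}{n\,d_x}.$$

Unlike in the underdetermined bound of [25], the FFT bias has coefficient exactly one and no condition number appears. LoRA wins whenever $rd_x/(n(d_y+\sqrt{nd_y}))$ is below a small constant and the two spectral terms are small relative to the last term.

## 4 Examples

All our lower bounds come from one family. Fix $s>0$ and a matrix $U\in\mathbb R^{d_y\times k}$ with orthonormal columns, and let $v=\mathbb E\|\varepsilon\|^2$. The *spiked task of strength $s$* has Gaussian features and

$$\Delta^\star=\sqrt s\,[\,U\ \ 0\,],\qquad \Sigma=\operatorname{diag}\Big(I_k,\ \frac{v}{s(d_x-k)}\,I_{d_x-k}\Big).$$

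Many weak features act on FFT as a ridge penalty [5, 17]. Their variance is chosen here to make that penalty optimal (see proof in App. IV).

**Proposition 3 (Spiked task).** *Let $\alpha=ns/(ns+v)$. As $k/n\to0$ and $n/d_x\to0$, uniformly in $s$, $d_y$ and the noise covariance,*

$$\mathcal E_{\rm FFT}\le ks(1-\alpha)+o\big(ks\,\alpha(1-\alpha)\big)+(1+o(1))\,\frac{vn}{d_x}.$$

The pre-trained model has excess risk $ks$. Thms. 2(b) and 3(b) use $s=\sigma^2\sqrt{d_y/n}$, the largest strength that a small adapter misses. For a somewhat weaker shift, even a large adapter fails.

**Corollary 1 (A rank-one shift can require nearly full rank).** *Let $d_y\to\infty$, $n/d_y\to\infty$ and $d_x\ge n^2$. On the spiked task with $k=1$ and $s=\sigma^2(d_y/n)^{3/4}$, we have $\mathcal E_{\rm FFT}=o(s)$. Uniformly in $1\le r<d_y$, every LoRA minimizer satisfies*

$$\mathcal E(\widehat\Delta)\ge\big(1-r/d_y-o(1)\big)\,s .$$

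With anisotropic noise, LoRA can miss a shift of fixed size.

**Corollary 2 (Inconsistency under anisotropic noise).** *Fix $1\le r<d_y$ and a noise covariance with eigenvalues $\lambda_1\ge\dots\ge\lambda_{d_y}$, where $\lambda_r>\lambda_{d_y}$. Take the spiked task with $k=1$, $U$ an eigenvector for $\lambda_{d_y}$, a fixed $s\in(0,\lambda_r-\lambda_{d_y})$, and $d_x\ge n^2$. As $n\to\infty$, we have $\mathcal E_{\rm FFT}=O(1/n)$, while every LoRA minimizer has $\mathcal E(\widehat\Delta)\ge s-o(1)$.*

In both examples the adapter can represent $\Delta^\star$ exactly, but the training loss directs its rank toward the noise.

## 5 Related work

The closest work is that of Zindari et al. [25], from which we take the model, the estimators and the question. Our lower bounds are consistent with their upper bounds, but show that the comparison they draw for isotropic features does not hold for all covariances. Arunan J [2] obtains rates of order $rd/n$ for LoRA in trace regression, and Duranthon et al. [11] characterize rank-one LoRA in a solvable attention model. We are not aware of an earlier threshold or worst-case ratio for the comparison with FFT.

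For reduced-rank regression, Anderson [1] derived the asymptotic distribution in fixed dimensions, Bunea et al. [8] bounded the in-sample error, and Kargin [16] studied the high-dimensional problem with random matrix methods. Wu et al. [24] treat out-of-sample error with more features than samples, using a different estimator that first applies PCA to the features. For minimum-norm interpolation, Bartlett et al. [5] characterized benign overfitting. The lower bound of order $n/d_x$ on the cost of interpolating noise is due to Muthukumar et al. [22], and we use a version of it in Prop. 2.

The transition at $t=1$ is that of Baik, Ben Arous and Péché [4]. For rectangular matrices with signals of fixed rank, the singular vector limits are due to Benaych-Georges and Nadakuditi [6] and, at extreme aspect ratios, Feldman [12]. The function $h_0$ can be computed from their formulas. Spectral measures of spiked matrices, including $\nu_t$, were studied by Noiry [23]. Our comparison needs estimates in expectation that are uniform in signal strength and aspect ratio and allow a growing rank, so we prove them directly. Gaussian integration by parts for truncated SVDs appears in [21], and centering the Gram matrix, as in Lemma 6, is an idea of Cai and Zhang [9].

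## 6 Conclusion

A low-rank task shift guarantees that LoRA beats FFT when $kd_x$ is below $n(d_y+\sqrt{nd_y})$, and the guarantee fails above this value. In the worst case, the risk of LoRA is $1+\sqrt{n/d_y}$ times that of FFT. Both statements are exact to leading order.

**Limitations and future work.** The results concern linear models and minimizers of the unregularized loss. Weight decay or early stopping may remove the failures in Sec. 4. The sharp constants assume isotropic noise and $r\ge k$, and our compactness argument gives no explicit value for $\delta$. The error in Thm. 1 includes a small multiple of the FFT risk, so the formula does not resolve the LoRA risk when that risk is much smaller. Finding the threshold for hidden layers of nonlinear networks remains open.

# Appendix

## I Summary of notation

We write $m=d_y$ and $d=d_x$, and rescale so that $\sigma=1$. For matrices, $\|\cdot\|$ is the operator norm. The letters $c,C$ denote positive absolute constants. Note that $g\ge p/2$.

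| Symbol | Definition |
|---|---|
| $W$ | $n\times N$ matrix whose columns are an orthonormal basis of the row space of $X$ |
| $M$ | $(Y-A_0X)W=\Theta+Z$, where $\Theta=\Delta^\star XW$ |
| $Z$ | $m\times N$ standard Gaussian matrix, conditionally on $X$ |
| $K,\ B$ | $K=W^\top X^\dagger\Sigma^{1/2}$ and $B=\Delta^\star\Sigma^{1/2}$ |
| $P,\ Q$ | projector onto the top $r$ left singular vectors of $M$, and $Q=I-P$ |
| $T,\ R$ | truncation $T=PM$ and residual $R=QM$ |

Thus $\widehat\Delta_{\rm FFT}\Sigma^{1/2}=MK$ and $\widehat\Delta_{\rm LoRA}\Sigma^{1/2}=TK$.

When $\Delta^\star$ has rank $k$, we take $W=[w_1,\dots,w_N]$ and use output coordinates in which $u_j=e_j$. Then $\Theta=\sum_{j\le k}\theta_je_je_j^\top$, the rows of $K$ are the $a_j$, and the nonzero rows of $B$ are $b_1,\dots,b_k$.

## II Useful lemmas

**Lemma 1 (Gaussian matrices).** *Let $G$ be an $a\times b$ standard Gaussian matrix and fix $q\ge1$.*

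1. *For $u\ge0$, the event $\|G\|>\sqrt b+\sqrt a+u$ has probability at most $e^{-u^2/2}$. If $a\le b$, so does $\sigma_a(G)<\sqrt b-\sqrt a-u$. Hence the $L^q$ norms of $\|G\|$ and $\|GG^\top-bI\|$ are $O(\sqrt a+\sqrt b)$ and $O(a+\sqrt{ab})$.*
2. *If $b\ge2a$ and $b$ is large enough in terms of $q$, the $L^q$ norm of $1/\sigma_a(G)$ is $O(b^{-1/2})$. If $b>a+1$, then $\mathbb E\operatorname{Tr}((GG^\top)^{-1})=a/(b-a-1)$.*
3. *For a fixed matrix $A$, $\mathbb E\|AG\|^2\le C(b\|A\|^2+\|A\|_F^2)$.*
4. *If $a\le b$, $a\to\infty$ and $\sqrt{a/b}\to\gamma\in[0,1]$, the empirical spectral distribution of $(GG^\top-(a+b)I)/\sqrt{ab}$ converges weakly in probability to $\nu_{-\gamma}$.*

Part 1 is from [10], parts 2 and 3 follow from [13, Sec. 10 and App. A], and part 4 is from [19] for $\gamma>0$ and [3] for $\gamma=0$.

**Lemma 2.** *For $\operatorname{Im}z>0$, let $\omega=\omega(z)$ be the root of $\omega+1/\omega=z$ with $|\omega|>1$. For real $t$,*

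$$\frac1{\omega-t}=\int\frac{\nu_t(dx)}{z-x}+\mathbf 1_{\{|t|>1\}}\frac{1-t^{-2}}{z-t-1/t}. \tag{3}$$

*The densities of the measures $(1+t^2)\nu_t$ have a common integrable upper bound, and (1) holds.*

*Proof.* The left side of (3) has negative imaginary part and behaves like $1/z$ at infinity, so it is the Stieltjes transform of a probability measure. At $x=2\cos\phi$ with $\phi\in(0,\pi)$, the boundary value of $\omega$ is $e^{i\phi}$, and Stieltjes inversion gives the density of $\nu_t$. The function is $O(|z\mp2|^{-1/2})$ near $\pm2$, so there is no atom at these points. Outside $[-2,2]$ it is real, with a pole only at $\omega=t$ when $|t|>1$. The residue there is $1-t^{-2}$. This proves (3) and the formula for $h_0$.

The common bound follows from $1+t^2-tx\ge(1+t^2)(1-|x|/2)$. The density of $\nu_{-\gamma}$ is at least $\sqrt{4-x^2}/(8\pi)$, so $x_r\to2$ as $r/p\to0$. Hence $(1+t^2)\nu_t([x_r,2])\to0$ uniformly in $t$. Since $(1+t^2)h_0(t)\in[1,2]$, this gives (1). ∎

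**Lemma 3 (Risk difference).** *For every realization,*

$$\|TK-B\|_F^2-\|MK-B\|_F^2=2\langle RK,B\rangle-\|RK\|_F^2. \tag{4}$$

*If $n\le d$, every LoRA minimizer satisfies $\mathcal E(\widehat\Delta)\ge\mathbb E\|QB\|_F^2$.*

*Proof.* For (4), substitute $T=M-R$ and use $R^\top M=R^\top R$. For the second claim, $Q\widehat\Delta=0$ by Sec. 2.2, so $Q(\widehat\Delta\Sigma^{1/2}-B)=-QB$. ∎

## III The residual of a truncated SVD

In this section $\Theta$ is deterministic and expectations are over $Z$.

### III.1 Low-rank signals

Let $\Theta=\sum_{j\le k}\theta_je_je_j^\top$ with $\theta_j>0$ and $1\le k\le r<p$. Define

$$q_j=\mathbb E\|Re_j\|^2,\qquad \beta_j=\frac{\mathbb ER_{jj}}{\theta_j}\ \ (j\le k),\qquad \beta_{k+1}=\mathbb E[R_{k+1,k+1}Z_{k+1,k+1}].$$

Columns with $j>k$ are exchangeable, so $q_j=q_{k+1}$ for these $j$, and we set $\beta_j=\beta_{k+1}$. The numbers $\beta_1,\dots,\beta_{k+1}$ are unchanged when $M$ is transposed.

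**Lemma 4.** *For every $j$, $\ |q_j-\beta_j(\theta_j^2+m-k)|\le\sqrt{kq_j}$.*

*Proof.* Take $j\le k+1$. Since $Re_j$ is an orthogonal projection of $Me_j$,

$$q_j=\mathbb E\langle Re_j,Me_j\rangle=\beta_j\theta_j^2+\sum_{l\le m}\mathbb E[R_{lj}Z_{lj}].$$

By Cauchy–Schwarz, the terms with $l\le k$ contribute at most $\sqrt{kq_j}$ in absolute value. We claim that each term with $l>k$ equals $\beta_j$. For $j=k+1$ this follows from exchangeability of the rows.

For $j\le k$, regard $\bar R(\Theta)=\mathbb ER$ as a function of an arbitrary mean matrix. Differentiating the Gaussian density shows that $\bar R$ is smooth and that $\partial\bar R_{lj}/\partial\Theta_{lj}=\mathbb E[R_{lj}Z_{lj}]$. Moreover, $\bar R(O\Theta)=O\bar R(\Theta)$ for orthogonal $O$. Differentiate this identity along the rotation generated by $e_le_j^\top-e_je_l^\top$. The velocity of $O\Theta$ is $\theta_je_le_j^\top$, so the $(l,j)$ entry gives $\theta_j\mathbb E[R_{lj}Z_{lj}]=\mathbb ER_{jj}$. ∎

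**Lemma 5.** *Let $t_j=\theta_j^2/\tau$ and $\psi_j=h_0(t_j)+p/(\theta_j^2+p)$. As $k/p\to0$, uniformly in all other parameters,*

$$\beta_j=h_r(t_j)+o(\psi_j),\qquad \frac{q_j}{\theta_j^2+m}=h_r(t_j)+o(\psi_j).$$

*Proof.* Fix $j\le k+1$ and drop the subscript. In Steps 1–4 we assume $m\le N$ and prove

$$(1+t^2)\Big(\frac q{\theta^2+m}-h_r(t)\Big)\to0. \tag{5}$$

Since $k\ge1$, we have $m\to\infty$. By compactness, it suffices to consider sequences along which $\gamma\to\gamma_*\in[0,1]$, $t\to t_*\in[0,\infty]$, $x_r\to x_*$, and $r/m$ converges. Random limits below are in probability. Put $y=Me_j$, $u=y/\|y\|$, and

$$H=\frac{MM^\top-(m+N)I}{\tau},\qquad H_0=H-\frac{yy^\top}\tau .$$

**Step 1: the resolvent of $H_0$.** Both $H$ and $H_0$ differ from $(ZZ^\top-(m+N)I)/\tau$ by a matrix of rank at most $2k+1$. Their empirical spectral distributions therefore converge to $\nu_{-\gamma_*}$.

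Let $L$ be the span of $e_j,e_{k+1},\dots,e_m$. The matrix $H_0$ is independent of $y$, and its law is invariant under conjugation by orthogonal maps of $L$. The component of $y$ orthogonal to $L$ consists of at most $k$ standard Gaussians, so the corresponding component of $u$ tends to zero.

Hence, for $\operatorname{Im}z>0$ and up to $o(1)$, the variable $u^\top(z-H_0)^{-1}u$ has the law of the same quadratic form at an independent uniform unit vector of $L$. Given $H_0$, that form has variance $O(1/m)$ and mean $m^{-1}\operatorname{Tr}(z-H_0)^{-1}+O(k/m)$. By (3),

$$\widehat\omega(z):=\frac1{u^\top(z-H_0)^{-1}u}\to\omega(z)+\gamma_* .$$

**Step 2: the spectral measure of $H$.** Let $\mu$ be the spectral measure of $H$ at $u$. The Sherman–Morrison formula gives

$$\int\frac{\mu(dx)}{z-x}=\frac1{\widehat\omega(z)-\|y\|^2/\tau},\qquad \frac{\|y\|^2}\tau=(t+\gamma)(1+o(1)).$$

If $t_*<\infty$, this converges to $1/(\omega-t_*)$, so $\mu$ converges weakly to the measure in (3). If $t_*=\infty$, taking imaginary parts gives

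$$(1+t^2)\int\frac{\operatorname{Im}z}{|z-x|^2}\mu(dx)\to\operatorname{Im}\omega=\operatorname{Im}z+\int\frac{\operatorname{Im}z}{|z-x|^2}\nu_0(dx).$$

Thus the measures $(1+t^2)\mu(dx)/(1+x^2)$ have bounded mass on $\mathbb R\cup\{\infty\}$. By uniqueness of the Poisson representation, they converge to $\nu_0(dx)/(1+x^2)$ plus a unit mass at infinity.

In both cases $(1+t^2)\mu$ converges vaguely on $\mathbb R$ to a measure $\mu_*$. On $(-\infty,2]$ this measure has no atoms and equals the limit of $(1+t^2)\nu_t$. By the domination in Lemma 2, $(1+t^2)h_r(t)\to\mu_*([-2,x_*])$.

**Step 3: the discarded eigenvalues.** Let $\Gamma=\sum_{l>k}(Ze_l)(Ze_l)^\top$. The matrix $MM^\top-\Gamma$ is positive semidefinite of rank at most $k\le r$, so

$$\lambda_{\min}(\Gamma)\le\lambda_m(MM^\top)\le\lambda_{r+1}(MM^\top)\le\lambda_{\max}(\Gamma). \tag{6}$$

By Lemma 1(1), the eigenvalues $\lambda_{r+1}(H),\dots,\lambda_m(H)$ lie in $[-2-o(1),2+o(1)]$. The limiting spectral density is positive on $(-2,2)$, so $\lambda_{r+1}(H)\to x_*$. Since $\|Qu\|^2=\mu([\lambda_m(H),\lambda_{r+1}(H)])$, we obtain

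$$(1+t^2)\frac{\|Qy\|^2}{\theta^2+m}\to\mu_*([-2,x_*]). \tag{7}$$

**Step 4: expectations.** We have $q=\mathbb E\|Qy\|^2$, so (5) follows if the left side of (7) is bounded in $L^2$. For $t_*<\infty$ this follows from $\|Qy\|\le\|y\|$.

Suppose $t_*=\infty$, so that $j\le k$. Let $y_\perp$ be the component of $y$ orthogonal to the other $k-1$ signal columns of $M$, and let $y'=y_\perp/\|y_\perp\|^2$. Then $MM^\top y'=y+\Gamma y'$. By (6),

$$\|Qy\|=\|Q(MM^\top-NI)y'-Q(\Gamma-NI)y'\|\le\frac{2\|\Gamma-NI\|}{\|y_\perp\|}.$$

For $t\ge1$, the left side of (7) is therefore at most

$$8\Big(\frac{\|\Gamma-NI\|}{\tau}\Big)^2\frac{\theta^2}{\|y_\perp\|^2}.$$

The two random factors are independent, and the first has bounded moments by Lemma 1(1).

For the second factor, project all signal columns onto $L$, which has dimension $m'=m-k+1$. This can only decrease the distance from $y$ to the span of the others, and the others become standard Gaussian. Hence $\|y_\perp\|^2$ dominates a product of independent variables

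$$\chi^2_{m'}(\theta^2)\cdot\operatorname{Beta}\Big(\frac{m'-k+1}2,\frac{k-1}2\Big),$$

where the beta factor is $1$ if $k=1$. Its inverse second moment is bounded because $k=o(m)$. The noncentral chi-square is a mixture of $\chi^2_{m'+2J}$ with $J$ Poisson of mean $\theta^2/2$. For $m'\ge6$, its inverse second moment is at most $\mathbb E[1/(4(J+1)(J+2))]\le\theta^{-4}$. This proves (5).

**Step 5: both orientations.** Write $f=q/(\theta^2+m)$. For any $m,N$ we have $k/(\theta^2+m)\le(k/p)\psi$, so Lemma 4 gives

$$|f-(1+o(1))\beta|\le o(1)\sqrt{f\psi}.$$

If either $f$ or $\beta$ is $O(\psi)$, then both are, and $f=\beta+o(\psi)$. For $m\le N$, the lemma now follows from (5). For $m>N$, apply that case to $M^\top$ to obtain the estimate for $\beta$, and then use $f=\beta+o(\psi)$. ∎

### III.2 Arbitrary signals

**Lemma 6.** *Let $\Theta$ be arbitrary, $p\ge C$, and $r<p$. Let $\Pi$ project onto the column space of $R$. Then*

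$$\mathbb E\|\Pi\Theta\|^2\le C\big(\sigma_{r+1}^2(\Theta)+g\big).$$

*Proof.* Write $\vartheta=\sigma_{r+1}(\Theta)$.

**Case $m\le4N$.** Let $\zeta$ be the norm of $Z$ restricted to the row space of $\Theta$, and let $\zeta'=\|ZZ^\top-NI\|$. For a unit vector $u$ with $f=\|\Theta^\top u\|$,

$$\big|\,\|M^\top u\|^2-N-f^2\,\big|\le2f\zeta+\zeta'.$$

The Courant–Fischer theorem gives $\lambda_{r+1}(MM^\top)-N\le\vartheta^2+2\vartheta\zeta+\zeta'$. For $u$ in the range of $Q$, it follows that $(f-\zeta)^2\le(\vartheta+\zeta)^2+2\zeta'$. Therefore

$$\|Q\Theta\|\le\vartheta+\chi,\qquad \chi=2\zeta+\sqrt{2\zeta'}. \tag{8}$$

By Lemma 1(1), $\chi=O(\sqrt\tau)$ in every fixed $L^q$. The claim follows from $\Pi\preceq Q$ and $g\ge\tau/3$.

**Case $m>4N$.** Let $P'$ project onto the top $r$ right singular vectors of $M$, and let $Q'=I-P'$. Define $\zeta,\zeta',\chi$ as above for $M^\top$, and put $\ell=1/\sigma_N(M)\ge\|R^\dagger\|$. In $L^8$,

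$$\zeta=O(\sqrt N),\quad \zeta'=O(\tau),\quad \chi=O(\sqrt\tau),\quad \|Z\|=O(\sqrt m),\quad \ell=O(m^{-1/2}).$$

The last bound follows from Lemma 1(2), because after a rotation $m-N$ rows of $M$ are pure noise. We use the identities $\Pi=(R^\dagger)^\top M^\top$, $(R^\dagger)^\top P'=0$ and $\Pi MP'=0$.

Put $f=\|\Theta Q'\|$, so that $f\le\vartheta+\chi$ by (8). Since $\Pi\Theta Q'=(R^\dagger)^\top Q'(\Theta+Z)^\top\Theta Q'$,

$$\|\Pi\Theta Q'\|\le\min\{f,\ \ell(f^2+\zeta f)\}\le2\vartheta+\ell(4\chi^2+2\zeta\chi).$$

The second inequality treats $\vartheta\ge\chi$ and $\vartheta<\chi$ separately. Next,

$$\Pi\Theta P'=-\Pi ZP'=-(R^\dagger)^\top\big(\Theta^\top Z+Z^\top Z-mI\big)P'.$$

Since $\|\Theta R^\dagger\|=\|(M-Z)R^\dagger\|\le1+\ell\|Z\|$, this has norm at most $(1+\ell\|Z\|)\zeta+\ell\zeta'$. By Hölder's inequality, $\|\Pi\Theta\|$ is at most $2\vartheta+C\sqrt N$ in $L^2$. Finally, $N=p\le2g$. ∎

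## IV Excess risk analysis for full fine-tuning

**Proof of Proposition 1.** We have $MK-B=(\Theta K-B)+ZK$, so

$$\mathcal E_{\rm FFT}(X)=\|\Theta K-B\|_F^2+m\|K\|_F^2=\sum_jF_j.$$

Minimizing $F_j$ over $a_j$ gives $mS_j/(\theta_j^2+m)$. ∎

**Proof of Proposition 3.** Put $\kappa=v/s$ and $\lambda=\kappa/(d-k)$, so that $\alpha=n/(n+\kappa)$. The two row blocks of $X$ are $\Phi$ and $\sqrt\lambda\,G$, with $\Phi,G$ independent standard Gaussian matrices. Let $\Omega=G^\top G/(d-k)$ and $J=\Phi\Omega^{-1}\Phi^\top$. Then $X^\top X=\Phi^\top\Phi+\kappa\Omega$ and $X^\dagger\Sigma^{1/2}=[K_1\ K_2]$, where

$$K_1=\Omega^{-1}\Phi^\top(J+\kappa I)^{-1},\qquad K_2=\lambda(X^\top X)^{-1}G^\top .$$

The conditional risk is

$$s\|\Phi K_1-I\|_F^2+v\|K_1\|_F^2+s\|\Phi K_2\|_F^2+v\|K_2\|_F^2 .$$

We have $K_2K_2^\top\preceq\lambda(X^\top X)^{-1}\preceq(G^\top G)^{-1}$. The last two terms therefore have total expectation at most

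$$s\lambda k+\frac{vn}{d-k-n-1}=(1+o(1))\frac{vn}d .$$

Let $\eta=\max\{\|\Omega^{-1}\|,\|J\|/n,n\|J^{-1}\|\}\ge1$. By Lemma 1, $\eta\to1$ in probability with bounded fourth moment, so $\mathbb E\eta^2\to1$. The eigenvalues $z_i$ of $J$ lie in $[n/\eta,n\eta]$. Since $\Phi\Omega^{-2}\Phi^\top\preceq\eta J$, the first two terms sum to at most

$$s\sum_{i\le k}\Big[\frac\kappa{\kappa+z_i}+(\eta-1)\frac{\kappa z_i}{(\kappa+z_i)^2}\Big].$$

The first fraction is at most $1-\alpha+(\eta-1)\alpha(1-\alpha)$, and the second is at most $\eta\alpha(1-\alpha)$. The display is thus at most $ks[1-\alpha+(\eta^2-1)\alpha(1-\alpha)]$. Taking expectations completes the proof. ∎

## V Excess risk analysis for LoRA

### V.1 Upper bounds for low-rank shifts

Condition on $X$. The law of $M$ is unchanged by flipping the signs of row $j$ and column $j$ together for $j\le k$, and by flipping any single row or column of index greater than $k$. Hence $\mathbb E[R^\top R]$ is diagonal, and $\mathbb ER$ vanishes outside its first $k$ diagonal entries. By (4),

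$$\mathcal E_{\rm LoRA}(X)-\mathcal E_{\rm FFT}(X)=\sum_{j\le N}D_j,\qquad D_j=2\beta_j\theta_j\langle a_j,b_j\rangle-q_j\|a_j\|^2. \tag{9}$$

**Proof of Theorem 1.** The definitions give

$$S_j-F_j=2\theta_j\langle a_j,b_j\rangle-(\theta_j^2+m)\|a_j\|^2,\qquad (\theta_j^2+m)\|a_j\|^2\le2(F_j+S_j).$$

By Lemma 5,

$$D_j=h_r(t_j)(S_j-F_j)+o\big(\psi_j(F_j+S_j)\big).$$

Now $\psi_j\le2$. By Prop. 1 and $p\le m$, also $\psi_jS_j\le h_0(t_j)S_j+F_j$. Summing over $j$ proves the theorem. ∎

**Proof of Theorem 3(a).** By Prop. 1, $S_j\le(1+\theta_j^2/m)F_j$, and by (1), $h_0(t_j)\theta_j^2\le\tau$. Hence

$$h_r(t_j)(S_j-F_j)\le\frac\tau mF_j,\qquad h_0(t_j)S_j\le\Big(1+\frac\tau m\Big)F_j .$$

Apply Thm. 1 with $\epsilon/2$, and note that $\tau/m=\sqrt{N/m}$. ∎

**Proof of Proposition 2.** Consider first $j\le k$. Maximizing $D_j$ over $a_j$ and then using Lemma 4 gives

$$D_j\le\frac{S_j}{\theta_j^2}\cdot\frac{\beta_j^2\theta_j^4}{q_j}\le(1+o(1))\frac{S_j}{\theta_j^2}\Big(\frac{\theta_j^2\sqrt{q_j}}{\theta_j^2+m}+\sqrt k\Big)^2 .$$

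By Lemma 5 and (1),

$$\frac{\theta_j^4q_j}{(\theta_j^2+m)^2}\le(1+o(1))\frac{\min\{\theta_j^4,\tau^2\}}{\theta_j^2+m}+o(p)\le(1+o(1))\,g,$$

because the middle fraction is maximized at $\theta_j^2=\tau$. Since $k=o(g)$, we obtain $D_j\le(1+o(1))gS_j/\theta_j^2$. Writing the thin SVD $B=U\Lambda V^\top$, we have $\Delta^\star X=U\Lambda\Phi$, and so

$$\sum_{j\le k}\frac{S_j}{\theta_j^2}=\operatorname{Tr}\big(B^\top(\Theta\Theta^\top)^\dagger B\big)=\operatorname{Tr}\big((\Phi\Phi^\top)^{-1}\big).$$

For $j>k$, Lemma 5 and (1) give $D_j=-(1+o(1))m\|a_j\|^2$. Moreover, $\langle a_j,\Sigma^{-1/2}Xw_j\rangle=w_j^\top X^\dagger Xw_j=1$. By Cauchy–Schwarz,

$$\sum_{j>k}\|a_j\|^2\ge\frac{(N-k)^2}{\|\Sigma^{-1/2}X\|_F^2}.$$

By Jensen's inequality, the right side has expectation at least $(N-k)^2/(nd)$. All $o(1)$ terms are uniform in $X$, so averaging (9) proves the claim. ∎

**Proof of Theorem 2(a).** For Gaussian features, Prop. 2 and Lemma 1(2) give

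$$\mathcal E_{\rm LoRA}\le\mathcal E_{\rm FFT}+\frac{mN}n\Big[(1+o(1))\frac k{m+\tau}-(1+o(1))\frac Nd\Big]. \tag{10}$$

If $n\le d$, the hypothesis states that $k/(m+\tau)\le(1-\epsilon)N/d$. If $n>d$, then $N/d=1$ and $k/(m+\tau)\le\delta$. In both cases the bracket is at most $-\epsilon N/(2d)$ for small $\delta$. ∎

### V.2 Lower bounds

**Proof of Theorems 2(b) and 3(b).** Either hypothesis implies $n/d\le\delta$. We therefore work in the limit $r/p\to0$, $n/d\to0$, with $N=n$. Take the spiked task with $s=\tau/n$. Then

$$\alpha=\frac{\tau}{\tau+m}=\frac n{n+\tau},\qquad ks\alpha=\frac{km}{m+\tau},\qquad ks(1-\alpha)=\frac{km}{n+\tau}.$$

By Lemma 3, every minimizer has risk at least $s\sum_{j\le k}(1-\mathbb E\|Pu_j\|^2)$. We show that $\mathbb E\|Pu_j\|^2=o(\alpha)$, uniformly in $j$.

Since $TR^\top=0$, we have $\|T^\top u_j\|^2=\|M^\top u_j\|^2-\|R^\top u_j\|^2$. Lemma 5, applied to $M^\top$, gives

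$$\mathbb E\big[\|T^\top u_j\|^2\mid X\big]=(\theta_j^2+n)\big(1-h_r(t_j)+o(1)\big).$$

The numbers $t_1,\dots,t_k$ are the eigenvalues of $\Phi\Phi^\top/n$, so $\max_{j\le k}|t_j-1|\to0$ in $L^2$. With (1), this yields $\mathbb E\|T^\top u_j\|^2=o(\tau+n)$.

Let $\bar n=\max\{m,n\}$. Up to transposition, $M$ contains an $r\times(\bar n-k)$ block of pure noise. By Lemma 1(1), $\sigma_r^2(M)\ge\bar n/4$ outside an event of probability at most $e^{-c\bar n}$. Since $\sigma_r(M)\|Pu_j\|\le\|T^\top u_j\|$,

$$\mathbb E\|Pu_j\|^2\le o\Big(\frac{\tau+n}{\bar n}\Big)+e^{-c\bar n}=o(\alpha).$$

The last step uses $(\tau+n)/\bar n\le4\alpha$ and $\alpha\ge1/(2\sqrt{\bar n})$.

Every minimizer thus has $\mathcal E(\widehat\Delta)\ge ks(1-o(\alpha))$. Subtracting the bound of Prop. 3 gives

$$\mathcal E(\widehat\Delta)-\mathcal E_{\rm FFT}\ge(1-o(1))\frac{km}{m+\tau}-(1+o(1))\frac{mn}d. \tag{11}$$

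Together with (10), this proves (2). If $d\ge(1+\epsilon)d_c$, then $mn/d\le(1+\epsilon)^{-1}km/(m+\tau)$, and (11) gives Thm. 2(b).

Under the hypothesis of Thm. 3(b), $mn/d\le\delta\,ks(1-\alpha)$. Hence $\mathcal E_{\rm FFT}\le(1+o(1))ks(1-\alpha)$, and the claim follows from $1/(1-\alpha)=1+\sqrt{n/m}$. ∎

**Proof of Corollary 1.** Here $m\ll ns\ll\tau$. Thus $\alpha\to1$ and $mn/d\le m/n=o(s)$, so Prop. 3 gives $\mathcal E_{\rm FFT}=o(s)$.

In probability, $\theta_1^2/(ns)\to1$, and so $t_1\to0$. Also $\gamma\to0$. The densities of $\nu_{t_1}$ and $\nu_{-\gamma}$ both converge uniformly to that of $\nu_0$, so $h_r(t_1)=1-r/m+o(1)$ uniformly in $r$. Since $Me_1=\theta_1u_1+Ze_1$, Minkowski's inequality and Lemma 5 give

$$\big(\mathbb E[\|Qu_1\|^2\mid X]\big)^{1/2}\ge\frac{\sqrt{q_1}-\sqrt m}{\theta_1}=\sqrt{1-r/m}+o(1)$$

in probability. Lemma 3 completes the proof. ∎

**Proof of Corollary 2.** The bound for FFT is Prop. 3. Write $u=U$ and let $\Sigma_\varepsilon$ be the noise covariance. By the law of large numbers, $MM^\top/n\to\Sigma_\varepsilon+suu^\top$ in probability. The limit has $u$ as an eigenvector with eigenvalue $\lambda'=\lambda_m+s$, and its $r$-th eigenvalue is at least $\lambda_r>\lambda'$. Hence

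$$\big(\lambda_r(MM^\top/n)-\lambda'\big)\|Pu\|\le\|(MM^\top/n-\lambda'I)u\|\to0$$

implies $\|Pu\|\to0$. Lemma 3 and bounded convergence give the claim. ∎

### V.3 Shifts of full rank

**Proof of Theorem 4.** Since $R=\Pi R$, the right side of (4) is at most

$$2\|\Pi B\|_F^2-\tfrac12\|RK\|_F^2. \tag{12}$$

Let $G=\Sigma^{-1/2}X$, which is a standard Gaussian matrix.

**The negative term.** We have $KGW=I_N$, so $\|RK\|_F\ge\|R\|_F/\|G\|$. Given $X$, let $R'$ be the residual obtained from an independent copy $Z'$ of $Z$. The matrices $R-R'$ and $Z-Z'$ differ by a matrix of rank at most $2r$. By the Eckart–Young theorem,

$$\|R-R'\|_F^2\ge\|Z-Z'\|_F^2-2r\|Z-Z'\|^2 .$$

The left side has conditional mean at most $2\mathbb E[\|R\|_F^2\mid X]$. For $r\le cp$, Lemma 1(1) therefore gives

$$\mathbb E[\|R\|_F^2\mid X]\ge mN-Cr\max\{m,N\}\ge mN/2.$$

By Jensen's inequality,

$$\mathbb E\|RK\|_F^2\ge\frac{mN}{2\,\mathbb E\|G\|^2}\ge\frac{c\,mN}{\max\{n,d\}}=\frac{c\,mN^2}{nd}.$$

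**The positive term.** Let $B_r=U_r\Lambda_rV_r^\top$ be a rank-$r$ truncation of $B$. Put $\Phi=V_r^\top G$ and $\vartheta=\|(B-B_r)G\|$. Then $\vartheta$ is independent of $\Phi$, and $\vartheta\ge\sigma_{r+1}(\Theta)$. Since $\Phi\Phi^\dagger=I_r$ and $BG=\Theta W^\top$,

$$\|\Pi B_r\|_F=\|\Pi B_rG\,\Phi^\dagger\|_F\le\big(\|\Pi\Theta\|+\vartheta\big)\|\Phi^\dagger\|_F .$$

Lemma 6 applies conditionally on $X$, because $p\ge1/c$. Together with Lemma 1(2) and 1(3), it gives

$$\mathbb E\|\Pi B_r\|_F^2\le C\big(\mathbb E\vartheta^2+g\big)\frac r{n-r-1}\le C\,\frac rn\Big(ns_{r+1}+\sum_{i>r}s_i+g\Big).$$

Finally, $B_r$ and $B-B_r$ have orthogonal row spaces, so $\|\Pi B\|_F^2\le\|\Pi B_r\|_F^2+\sum_{i>r}s_i$. Substituting both estimates into (12) proves the theorem. ∎
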